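# How Much Can Variance-Based Regularization Gain from Domain Structure?

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantee for domain-level variance regularization is a relaxation of the sample-level empirical Bernstein bound, so it shows no gain from domain structure. We determine the gain that is possible. For an i.i.d. sample from $n$ domains, the coefficient of the between-domain variance can be made independent of the complexity of the model class. The resulting excess risk is minimax optimal, and no learner that ignores the domain labels attains it. For randomly drawn domains of arbitrary sizes, we give an explicit rate and a regularizer that attains it without knowing the variances. This rate is minimax up to constants once the log-complexity exceeds $\log n$. It can be polynomially faster than the rate of every fixed weighting correction.

## 1 Introduction

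Penalizing the variation of risk across domains is a common approach to domain generalization [2, 3]. The paper *Can Variance-Based Regularization Improve Domain Generalization?* [1] weights this penalty by the empirical domain distribution and proves an in-distribution guarantee. In this work, we strengthen that guarantee and prove matching lower bounds.

The training data $\{\mathbf z_{i,j}:1\le i\le n,\ 1\le j\le m_i\}$ come from $n\ge2$ domains. Put $m=\sum_i m_i$ and $\hat q_i=m_i/m$. Domains follow a distribution $Q_0$, and domain $e$ has data distribution $P_e$. Let $\mathcal F$ be a class of losses, rescaled to take values in $[0,1]$, and let $N_\epsilon$ be its sup-norm covering number. A finite class allows $\epsilon=0$.

Write $R(f|e)$ and $V_{in}(f|e)$ for the mean and variance of $f$ under $P_e$. With $e\sim Q_0$, define
$$R(f)=\mathbb E\,R(f|e),\qquad V_{out}(f)=\operatorname{Var}R(f|e),\qquad V_{in}(f)=\mathbb E\,V_{in}(f|e).$$
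Their empirical versions, in which empty domains are omitted, are
$$\hat R(f)=\sum_i\hat q_i\hat R(f|e_i),\quad \hat V_{out}(f)=\sum_i\hat q_i\big(\hat R(f|e_i)-\hat R(f)\big)^2,\quad \hat V_{in}(f)=\sum_i\hat q_i\hat V_{in}(f|e_i).$$
Here $\hat V_{in}(f|e_i)$ has denominator $m_i$. The total variances are $V=V_{out}+V_{in}$ and $\hat V=\hat V_{out}+\hat V_{in}$. We denote a minimizer of $R$ by $f^*$, and positive absolute constants by $C$ and $c$.

We distinguish two sampling schemes.

- **Pooled sampling.** $Q_0=(q_1,\dots,q_n)$ is supported on $n$ domains. We observe $m$ i.i.d. pairs $(e,\mathbf z)$, and the $m_i$ are the resulting counts.
- **Clustered sampling.** $Q_0$ is arbitrary and the sizes $m_i\ge1$ are fixed. The domains $e_i$ are i.i.d. from $Q_0$, and each supplies $m_i$ i.i.d. points. We observe only the grouped points.

Theorem 1 of [1] concerns pooled sampling. With $\lambda^2=2\log((n+2)N_\epsilon/\delta)/(m-1)$, it states that with probability at least $1-\delta$, for all $f\in\mathcal F$,
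$$R(f)\le\hat R(f)+\lambda\sqrt{\hat V_{out}(f)}+\lambda\sum_{i=1}^n\sqrt{\frac{m_i-1}{m}V_{in}(f|e_i)}+O\big(n\lambda^2+(1+\sqrt n\lambda)\epsilon\big).\tag{1}$$
The estimator of [1] minimizes the first two terms. Its excess risk bound still contains the in-domain variances of the learned model.

At the sample level, Maurer and Pontil [4] obtain excess risk of order $\sqrt{tV(f^*)/m}+t/m$, where $t$ is the log-complexity of the class. Duchi and Namkoong [5] give a convex formulation, and Xu and Zeevi [6] obtain optimal variance-dependent rates for rich classes. *In all of these bounds, and in (1), the between-domain variance is multiplied by the complexity of the class.*

For domains of unequal sizes, the usual remedy is a choice of weights: uniform [2, 3], proportional [1], or inverse-variance. Cummings et al. [7] estimate a single mean and prove that truncated inverse-variance weighting is nearly optimal relative to unbiased estimators, under concentration and Fisher-information conditions. Zakerinia and Lampert [8] give bounds for unbalanced tasks that are fast when the empirical risk is small. We assume neither a small risk nor anything about the competitors of $f^*$ beyond boundedness.

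Our results are as follows.

- Under pooled sampling, Section 3.1 sharpens (1) and gives excess risk of order
$$\sqrt{\frac{\min\{t,\,n+\log(1/\delta)\}\,V_{out}(f^*)}{m}}+\sqrt{\frac{t\,V_{in}(f^*)}{m}}+\frac tm .$$
- Section 3.2 shows that this rate is minimax, and that the estimators of [1, 4, 5, 6] cannot attain it.
- Under clustered sampling, Section 4 gives upper and lower bounds for every size profile. In one example the rate is $1/n$ up to logarithms, while every fixed weighting with any between-domain variance penalty incurs $n^{-3/4}$.

## 2 Preliminaries

This section presents the two elementary observations behind our regularizers.

### 2.1 Domain frequencies are shared by all models

Consider pooled sampling, and let $H^2=\sum_i(\sqrt{\hat q_i}-\sqrt{q_i})^2$. We have
$$\hat q_i-q_i=2\sqrt{q_i}\big(\sqrt{\hat q_i}-\sqrt{q_i}\big)+\big(\sqrt{\hat q_i}-\sqrt{q_i}\big)^2.$$
Multiply by $R(f|e_i)-R(f)$, sum over $i$, and apply the Cauchy–Schwarz inequality. For every $f$,
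$$\Big|\sum_i\hat q_iR(f|e_i)-R(f)\Big|\le 2H\sqrt{V_{out}(f)}+H^2.\tag{2}$$
Since $H$ does not depend on $f$, this part of the generalization gap needs no union bound over $\mathcal F$. Controlling the cell frequencies of a partition once for all models is an idea from robustness-based generalization [9].

### 2.2 Stopping bounds an average and preserves the sign of its mean

Let $y_1,\dots,y_k$ be i.i.d. in $[-1,1]$, with mean $u$, variance $v\le1/4$ and partial sums $S_j$. For $h\ge1/k$, let $\tau$ be the first $j$ with $|S_j|\ge kh$, and let $\tau=k$ if there is none. Define the *stopped average*
$$T_h=\frac{S_\tau}{kh}.$$
It has four properties.

- **(T1)** $|T_h|\le2$.
- **(T2)** $\mathbb ET_h=\gamma u/h$, where $0\le1-\gamma\le\min\{1,\mathbb ET_h^2\}$.
- **(T3)** $\mathbb ET_h^2\le2(u^2+v/k)/h^2$.
- **(T4)** If $u\ge2h$ and $kh^2\ge3/2$, then $\mathbb ET_h\ge1/2$.

Property (T1) holds because $|S_\tau|\le kh+1$. Wald's identity gives (T2) with $\gamma=\mathbb E\tau/k$, since $\tau<k$ forces $|T_h|\ge1$. Wald's second identity, $\mathbb E(S_\tau-u\tau)^2=v\,\mathbb E\tau$, gives (T3).

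For (T4), Kolmogorov's inequality shows that $\max_j|S_j-uj|<kh$ with probability at least $1-1/(4kh^2)\ge5/6$. On this event the walk stays above $-kh$ and ends above $kh$, so $T_h\ge1$. Hence $\mathbb ET_h\ge5/6-2/6$.

## 3 Two-Level Variance Regularization

Throughout this section, sampling is pooled. For $0<\delta<1$, set
$$t=\log\frac{20N_\epsilon}{\delta},\qquad d=\min\Big\{t,\ 4n+4\log\frac2\delta\Big\}.\tag{3}$$
We give the two variance components different coefficients:
$$\mathcal L(f)=\hat R(f)+\sqrt{\frac{2d\,\hat V_{out}(f)}{m}}+\sqrt{\frac{2t\,\hat V_{in}(f)}{m}}.$$

### 3.1 Generalization

**Theorem 1** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)\le\mathcal L(f)+C\Big(\frac tm+\epsilon\Big),\tag{4}$$
$$\mathcal L(f)\le R(f)+C\Big(\sqrt{\frac{d\,V_{out}(f)}m}+\sqrt{\frac{t\,V_{in}(f)}m}+\frac tm+\epsilon\Big).\tag{5}$$
*On the same event, (4) also holds with $\sum_i\hat q_iV_{in}(f|e_i)$ in place of $\hat V_{in}(f)$.*

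The proof is in Appendix A. The last statement implies (1) up to constants, because
$$\Big(\sum_i\hat q_iV_{in}(f|e_i)\Big)^{1/2}\le\sum_i\sqrt{\frac{m_i-1}{m}V_{in}(f|e_i)}+\sqrt{\frac nm}.$$
It improves (1) in three places. The between-domain term carries $d$ instead of $t$. The in-domain term is an $\ell^2$ norm instead of an $\ell^1$ norm, which saves up to a factor $\sqrt n$. The remainder loses its factor $n$.

Applying (4) to a minimizer of $\mathcal L$ and (5) to $f^*$ gives the excess risk.

**Corollary 2** *With probability at least $1-\delta$, any $\hat f\in\arg\min_{\mathcal F}\mathcal L$ satisfies*
$$R(\hat f)-R(f^*)\le C\Big(\sqrt{\frac{d\,V_{out}(f^*)}m}+\sqrt{\frac{t\,V_{in}(f^*)}m}+\frac tm+\epsilon\Big).$$

**Parametric example.** Take a Lipschitz family with a bounded $p$-dimensional parameter, fix $\delta$, and set $\epsilon=1/m$. If $V_{in}(f^*)=0$, the excess risk is $O(\sqrt{n/m}+p\log m/m)$, however large $V_{out}(f^*)$ is. The leading term is free of the dimension.

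### 3.2 Optimality

Let $\mathcal F_N$ be the class of the $N$ coordinate maps on $[0,1]^N$. It is a loss class: take labels in $[0,1]^N$, the unit vectors as constant predictors, and $\ell(\hat{\mathbf y},\mathbf y)=\min\{1,\langle\hat{\mathbf y},\mathbf y\rangle\}$. A learner is any rule, possibly randomized, that returns an element of the class.

**Theorem 3** *Let $n\ge3$, $N\ge2$, $0<\delta\le1/16$ and $a,b\in[0,1/4]$. Define $t,d$ by (3) with $N_\epsilon=N$.*

*(i) For every learner on $\mathcal F_N$, there is a distribution on at most $n$ domains with $V_{out}(f^*)\le a$ and $V_{in}(f^*)\le b$ under which, with probability greater than $\delta$,*
$$R(\hat f)-R(f^*)\ge c\min\Big\{1,\ \sqrt{\frac{da}m}+\sqrt{\frac{tb}m}+\frac tm\Big\}.$$

*(ii) Suppose the learner ignores the domain labels, or minimizes $\hat R+\lambda\sqrt{\hat V_{out}}$ for some $\lambda\ge0$ with ties broken by index. Then there is a distribution on two domains with $V_{out}(f^*)\le a$ and $V_{in}(f^*)=0$ under which its excess risk is at least $c\min\{1,\sqrt{ta/m}\}$ with probability greater than $\delta$.*

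The proof is in Appendix B.

**A provable competitive edge.** Take two domains, $a=1/4$, fixed $\delta$ and $\log N\asymp\sqrt m$. By part (ii), empirical risk minimization (ERM) and the estimators of [1, 4, 5, 6] each have an instance with excess risk at least $cm^{-1/4}$. On those instances Corollary 2 gives $O(m^{-1/2})$. Variance regularization can therefore beat ERM polynomially even when $V(f^*)$ is of constant order, a regime in which [1] finds no advantage.

## 4 General Version

We now turn to clustered sampling, where $R(f)$ is the expected risk on a freshly drawn domain. For $a,b\in[0,1/4]$, $x>0$ and $s\in(0,1]$, define
$$D_k(x,s)=xs+a+\frac{bs^2}{e^{ks^2}-1},\qquad\Psi(x,s)=\sum_{i=1}^n\frac{x^2}{D_{m_i}(x,s)},$$
$$r_t(a,b)=\min\big\{x>0:\ \Psi(x,s)\ge t\ \text{ for all } s\in(0,1]\big\}.\tag{6}$$
Informally, $\Psi(x,s)$ is the evidence against a competitor whose excess risk $x$ comes from being worse by $s$ on a fraction $x/s$ of the domains.

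The ratio $\Psi(x,s)/x$ is continuous and nondecreasing in $x$. Also $\Psi(x,1)\le nx$ and $D_k\le x+a+b/k$. Hence the minimum exists, $r_t\ge t/n$, and $r_{Kt}\le Kr_t$ for $K\ge1$.

**Weighting scheme.** Let $\sigma\in[1/n,n]$ and $\kappa\in[1/n,1]$ be integer powers of two. Put
$$w_i=\min\{1/\sigma,\kappa m_i\},\qquad\Lambda=\sum_iw_i,\qquad\mathcal S=\{\sigma,2\sigma,4\sigma,\dots\}\cap(0,1/6],$$
$$\bar\omega_{i,s}=\min\{1,\kappa e^{m_is^2}/s\}\,\mathbf 1\{m_is^2\ge1\}.$$
Call $(\sigma,\kappa)$ *feasible* if $\sum_i\bar\omega_{i,s}\ge\Lambda s$ for all $s\in\mathcal S$. For each feasible pair, fix weights with
$$0\le\omega_{i,s}\le\bar\omega_{i,s},\qquad\sum_i\omega_{i,s}=\frac{\Lambda s}2,\qquad\sum_{s\in\mathcal S}\omega_{i,s}\le1.\tag{7}$$
They can be chosen greedily in increasing order of $s$. The smaller scales use less than $\Lambda s/2$ in total, so the available room $\sum_i\min\{\bar\omega_{i,s},1-\sum_{s'<s}\omega_{i,s'}\}$ is at least $\Lambda s/2$.

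**Objective.** Fix a center $\mu\in\{0,1/n,\dots,1\}$ and let $y_{i,j}=f(\mathbf z_{i,j})-\mu$. Let $B_i$ be the stopped average $T_{1/w_i}$ of $y_{i,1},\dots,y_{i,m_i}$.

If $s\in\mathcal S$ and $m_is^2\ge1$, take three disjoint blocks of length $\lfloor m_i/3\rfloor$ from this sequence and set
$$Z_{i,s}=T_{3s}(\text{block }1)\cdot T_{3s}(\text{block }2)\cdot\mathbf 1\{\text{the mean of block }3\text{ is at least }4s\}.$$
Otherwise set $Z_{i,s}=0$. With $A=1600$, define
$$G_i=B_i+6B_i^2+192\sum_{s\in\mathcal S}\omega_{i,s}Z_{i,s},\qquad U_{\mu,\sigma,\kappa}(f)=\mu+\frac1\Lambda\Big(\sum_{i=1}^n\Big(G_i+\frac{G_i^2}A\Big)+At\Big).$$
The objective $U(f)$ is the minimum of $U_{\mu,\sigma,\kappa}(f)$ over all centers and feasible pairs.

Without early stopping, $\mu+\sum_iB_i/\Lambda$ is a weighted empirical risk, and $B_i^2=w_i^2(\hat R(f|e_i)-\mu)^2$ is a variance penalty. The terms $Z_{i,s}$ penalize deviations of size $s$ with a separate set of weights for each $s$. Bounded influence and quadratic compensation are borrowed from robust and betting-based mean estimation [10, 11].

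**Theorem 4** *Under clustered sampling, let $0<\delta<1$ and $t=\log(6n^3N_\epsilon/\delta)$. Fix a minimal $\epsilon$-cover of $\mathcal F$, and let $\bar f$ be a cover element nearest to $f$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R(f)-\epsilon\le R(\bar f)\le U(\bar f)\le R(f)+C\Big(r_t\big(V_{out}(f),V_{in}(f)\big)+\epsilon\Big).$$
*In particular, a minimizer $\hat f$ of $U$ over the cover satisfies*
$$R(\hat f)-R(f^*)\le C\Big(r_t\big(V_{out}(f^*),V_{in}(f^*)\big)+\epsilon\Big).$$

**Theorem 5** *Fix any sizes $m_1,\dots,m_n$. Let $N\ge2$, $0<\delta\le1/16$ and $a,b\in[0,1/4]$. For every learner on $\mathcal F_N$, there is a clustered problem with $V_{out}(f^*)\le a$ and $V_{in}(f^*)\le b$ on which, with probability greater than $\delta$,*
$$R(\hat f)-R(f^*)\ge\frac1{512}\min\big\{1,\ r_{\log(N/\delta)}(a,b)\big\}.$$

The proofs are in Appendices C and D. For finite classes with $N/\delta\ge n$, the two bounds match up to an absolute constant. Otherwise they differ by at most a factor $O(\log n)$.

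**Comparison with weighting corrections.** For any probability vector $\boldsymbol p$, the Cauchy–Schwarz inequality gives $\Psi(x,s)\ge x^2/\sum_ip_i^2(x+a+b/m_i)$. Therefore
$$r_t(a,b)\le\sqrt{t\sum_ip_i^2\Big(a+\frac b{m_i}\Big)}+t\sum_ip_i^2.$$
Thus $r_t$ is at most the Bernstein rate of the best weights, even if these are chosen with knowledge of $a$ and $b$.

The gap can be polynomial. Let $\hat R(f,\boldsymbol p)$ and $\hat V_{out}(f,\boldsymbol p)$ be the mean and variance of the empirical domain risks under $\boldsymbol p$, as in Section 4 of [1].

**Theorem 6** *Let $n=\nu^4$ for a sufficiently large integer $\nu$. Suppose $\nu^3$ domains have size $\nu^5$ and the others have size $\nu^2$.*

*(i) For all $t\ge1$, we have $r_t(0,1/4)\le4t\sqrt{\log(2n)}/n$.*

*(ii) Fix a probability vector $\boldsymbol p$ and a nondecreasing function $\varphi$. There is a problem on $\mathcal F_2$ with $V_{out}(f^*)=0$ on which the minimizer of $\hat R(f,\boldsymbol p)+\varphi(\hat V_{out}(f,\boldsymbol p))$ has excess risk at least $cn^{-3/4}$ with probability at least $1/12$.*

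The proof is in Appendix E. Part (ii) covers ERM, V-REx [2], risk variance penalization [3], and every fixed anchor distribution in [1]. On the same problems, Theorem 4 gives $O(\log^{3/2}n/n)$ with probability at least $1-1/n$.

## 5 Conclusion

We have characterized the excess risk of multi-domain learning through the two variance components of the best model. With few domains, the two components need different penalties. With random domains of unequal sizes, no fixed weighting is optimal in general, and scale-dependent weights close the gap.

As in Theorem 1 of [1], the guarantees concern the risk under $Q_0$. We have not optimized the constants, and we do not claim that the objectives can be minimized efficiently.

# A Proof of Theorem 1

The claims are trivial if $t>m$, so assume $t\le m$. We use two published results.

First, let $Y_1,\dots,Y_m$ be i.i.d. in $[-1,1]$, with average $\bar Y$ and empirical variance $\widehat{\operatorname{Var}}\,Y$. By Bernstein's inequality and [4, Theorem 10], with probability at least $1-4e^{-t}$,
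$$|\bar Y-\mathbb EY|\le\sqrt{\frac{2t\operatorname{Var}Y}m}+\frac{Ct}m,\qquad\Big|\sqrt{\widehat{\operatorname{Var}}\,Y}-\sqrt{\operatorname{Var}Y}\Big|\le C\sqrt{\frac tm}.\tag{8}$$
Second, [12, Theorem I.3] gives
$$\mathbb E\exp\Big(\frac m2\,\mathrm{KL}(\hat{\boldsymbol q}\|\boldsymbol q)\Big)\le2^{n-1}.\tag{9}$$

Fix $f$ in a minimal $\epsilon$-cover. Write $f(\mathbf z)=\theta+\xi$ with $\theta=R(f|e)$. Then $\mathbb E\xi=0$, $\operatorname{Var}\theta=V_{out}$ and $\operatorname{Var}\xi=V_{in}$. We suppress the argument $f$.

**Step 1. The case $d=t$.** Apply (8) to $f$. Both (4) and (5) follow from
$$\sqrt{\hat V}\le\sqrt{\hat V_{out}}+\sqrt{\hat V_{in}}\le\sqrt{2\hat V}.$$

**Step 2. The case $d<t$.** Here $n\le t/4$. Apply (8) to $\theta$ and to $\xi$. Let $\bar\xi_i$ be the average of $\xi$ in domain $i$, and put $\zeta^2=\sum_i\hat q_i\bar\xi_i^2$.

Given the labels, the $\bar\xi_i$ are independent, and Hoeffding's inequality gives $\mathbb P(m_i\bar\xi_i^2>x)\le2e^{-2x}$. Thus $\mathbb E\exp(m_i\bar\xi_i^2)\le3$. By Markov's inequality, $m\zeta^2\le n\log3+t\le2t$ outside an event of probability $e^{-t}$.

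The triangle inequality and the variance decomposition give
$$\Big|\sqrt{\hat V_{out}}-\sqrt{\widehat{\operatorname{Var}}\,\theta}\Big|\le\zeta,\qquad\hat V_{in}\le\widehat{\operatorname{Var}}\,\xi\le\hat V_{in}+\zeta^2.$$
Consequently,
$$\Big|\sqrt{\hat V_{out}}-\sqrt{V_{out}}\Big|+\Big|\sqrt{\hat V_{in}}-\sqrt{V_{in}}\Big|\le C\sqrt{\frac tm}.\tag{10}$$

By (9), $H^2\le\mathrm{KL}(\hat{\boldsymbol q}\|\boldsymbol q)\le d/(2m)$ with probability at least $1-\delta/2$. This event does not depend on $f$. Combining (2) with (8) for $\xi$ gives
$$|\hat R-R|\le\sqrt{\frac{2d\,V_{out}}m}+\sqrt{\frac{2t\,V_{in}}m}+\frac{Ct}m.$$
Together with (10), this proves (4) and (5) for $f$.

**Step 3. The population form.** Put $\tilde V=\sum_i\hat q_iV_{in}(f|e_i)$. Given the labels, the sample average of $\xi^2$ is an average of independent $[0,1]$ variables, and its expectation is $\tilde V$. It is also at least $\hat V_{in}$. By Bernstein's inequality, outside an event of probability $e^{-t}$,
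$$\hat V_{in}\le\tilde V+\sqrt{2t\tilde V/m}+t/m\le\big(\sqrt{\tilde V}+\sqrt{t/m}\big)^2.$$

**Step 4. Uniformity.** The total failure probability over the cover is at most $10N_\epsilon e^{-t}+\delta/2=\delta$. All the risks and square roots of variances above are 1-Lipschitz in the sup norm, and $d/m\le t/m\le1$. Passing from the cover to $\mathcal F$ therefore costs $C\epsilon$. $\square$

# B Proof of Theorem 3

Write $\mathrm{Aff}(P,P')=\int\sqrt{dP\,dP'}$. We use the standard inequalities $\mathrm{KL}\le\chi^2$ and $\mathrm{Aff}\ge e^{-\mathrm{KL}/2}$. We also use the fact that the two error probabilities of a test sum to at least $\mathrm{Aff}^2/2$ [13, Chapter 2]. The next lemma combines the arguments of Fano and Le Cam.

**Lemma 7** *Let $K\ge2$, $\delta\le1/16$ and $I\le\log(K/\delta)/16$. Suppose $\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le I$ for $1\le l\le K$, and $\mathrm{Aff}(\mathbb P_1,\mathbb P_2)\ge e^{-I}$. Then every estimator $\hat l$ has $\mathbb P_l(\hat l\ne l)>\delta$ for some $l\ge1$.*

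**Proof:** Suppose $K\ge1/\delta$, so that $I\le(\log K)/8$. Choose $l$ with $\mathbb P_0(\hat l=l)\le1/K$. Data processing gives $I\ge\mathbb P_l(\hat l=l)\log K-\log2$, and hence $\mathbb P_l(\hat l=l)\le3/8$.

If $K<1/\delta$, then $I\le\log(1/\delta)/8$. The errors under $\mathbb P_1$ and $\mathbb P_2$ then sum to at least $\delta^{1/4}/2>2\delta$. $\square$

**Planting one good model.** Let $\Pi$ and $\Pi'$ be distributions over laws on $[0,1]$. Their *gap* is the mean loss under $\Pi'$ minus that under $\Pi$, and we assume it is positive. Write $\Pi_k$ for the joint law of $k$ observations from one law drawn from $\Pi$.

In instance $l$ on $\mathcal F_N$, a domain is a product of $N$ independently drawn laws. The $l$-th comes from $\Pi$ and the others from $\Pi'$. Under $\mathbb P_0$, all come from $\Pi'$. With clustered sampling, the data are independent across coordinates, so
$$\mathrm{KL}(\mathbb P_l\|\mathbb P_0)=I:=\sum_i\mathrm{KL}(\Pi_{m_i}\|\Pi'_{m_i}),\qquad\mathrm{Aff}(\mathbb P_1,\mathbb P_2)=\prod_i\mathrm{Aff}(\Pi_{m_i},\Pi'_{m_i})^2\ge e^{-I}.$$
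Put $t_0=\log(N/\delta)$. If $I\le t_0/16$, Lemma 7 shows that on some instance the learner's excess risk equals the gap with probability greater than $\delta$.

**A noiseless pair.** Let $0<x\le1$. Use point masses at $0$ and $1$. The point mass at $1$ has probability $a$ under $\Pi$ and $a+x/4$ under $\Pi'$. The gap is $x/4$, and $\Pi$ has $V_{out}\le a$ and $V_{in}=0$. For every $k$,
$$\mathrm{KL}(\Pi_k\|\Pi'_k)\le\frac{(x/4)^2}{(a+x/4)(1-a-x/4)}\le\frac{x^2}{2(x+a)}.\tag{11}$$

**Step 1. Part (ii).** Plant this pair with $m$ clusters of size one, which produces $m$ i.i.d. binary vectors. Take
$$x=\min\Big\{1,\ \tfrac18\max\big(t_0/m,\sqrt{at_0/m}\big)\Big\}.$$
Then $I\le t_0/16$ by (11). Note also that $t\le2t_0$.

In instance $l$, declare the domain label of a point to be its $l$-th coordinate. This is a pooled problem on two domains with $V_{out}(f^*)\le a$ and $V_{in}(f^*)=0$. The lower bound follows for learners that ignore the labels.

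With two domains, $\hat V_{out}(f)=\hat q_1\hat q_2(\hat R(f|e_1)-\hat R(f|e_2))^2$, which is maximal at $f^*$. Whenever the penalized rule selects $f^*$, so does ERM with the same tie-breaking. Since ERM ignores the labels, part (ii) follows.

**Step 2. The terms involving $t$.** Repeat the construction with $b$ in place of $a$, and give all points the same label. Now $V_{out}(f^*)=0$ and $V_{in}(f^*)\le b$. Every learner incurs $c\min\{1,\sqrt{tb/m}+t/m\}$ with probability greater than $\delta$ on some instance.

**Step 3. The term involving $d$.** Let $k=\min\{\lfloor(n-1)/2\rfloor,\lfloor\log_2N\rfloor\}\ge1$. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. Greedy packing gives $K\ge e^{k/8}$ sign vectors at pairwise distances greater than $k/4$. Then $2\le K\le N$, and $d_0=\log(K/\delta)$ satisfies $cd\le d_0\le t$.

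If $a<d_0/m$, then $\sqrt{da/m}\le t/m$ and Step 2 suffices. Otherwise let $\gamma=\sqrt{d_0/(48ma)}\le1/2$. Use a domain $0$ and domains $(j,\varsigma)$ with $j\le k$ and $\varsigma=\pm1$. The instance indexed by a packing vector $\eta$ gives them the masses
$$1-a\qquad\text{and}\qquad\frac{a(1+\gamma\varsigma\eta_j)}{2k}.$$
For each packing vector $\eta'$, the model $f_{\eta'}$ has constant loss $0$ on domain $0$ and constant loss $\mathbf 1\{\varsigma\ne\eta'_j\}$ on $(j,\varsigma)$. The other $N-K$ models always have loss $1$.

In instance $\eta$, we have $f^*=f_\eta$, $V_{out}(f^*)\le a$ and $V_{in}(f^*)=0$. Every other model has excess risk at least $a\gamma/4\ge c\sqrt{da/m}$. The divergence between the sample laws of any two instances is at most
$$ma\gamma\log\frac{1+\gamma}{1-\gamma}\le3ma\gamma^2=\frac{d_0}{16}.$$
Apply Lemma 7 with $\mathbb P_0=\mathbb P_1$. The larger of the bounds from Steps 2 and 3 proves part (i). $\square$

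# C Proof of Theorem 4

We first bound the moments of the $G_i$ when all groups come from one common domain.

**Lemma 8** *Fix $f$, a center $\mu$, a feasible pair $(\sigma,\kappa)$ and a domain $e$. Put $u=R(f|e)-\mu$, $v=V_{in}(f|e)$ and $\Delta=\Lambda(u^2/\sigma+\kappa v)$. Let $\mathbb E_e$ denote expectation for data drawn i.i.d. from $P_e$. Then $|G_i|\le A/2$ and*
$$\Lambda u\le\sum_i\mathbb E_eG_i\le\Lambda u+C\Delta,\qquad\sum_i\mathbb E_eG_i^2\le C\Delta.$$

**Proof:** The variable $B_i$ is well defined because $w_i\le m_i$. If $s\in\mathcal S$ and $m_is^2\ge1$, then $m_i\ge36$. The block length $k$ then satisfies $k\ge m_i/4$ and $3ks\ge k(3s)^2\ge9/4$, so Section 2.2 applies to the blocks as well.

Put $W_i=\sum_s\omega_{i,s}Z_{i,s}$. By (T1) and (7), $|B_i|\le2$ and $|W_i|\le4$. Thus $|G_i|\le794$.

Let $\pi_{i,s}$ be the probability of the event in the definition of $Z_{i,s}$. Independence of the blocks and (T2) give
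$$0\le\mathbb E_eZ_{i,s}=(\mathbb E_eT_{3s})^2\,\pi_{i,s}\le u^2/s^2.\tag{12}$$

**Step 1. Lower bound on the mean.** By (12), $\mathbb E_eW_i\ge0$. We consider three cases.

- If $u\le0$, then (T2) gives $\mathbb E_eB_i\ge w_iu$.
- If $0<u<6\sigma$, then $w_iu\le6$, and (T2) gives $\mathbb E_eB_i\ge w_iu-6\,\mathbb E_eB_i^2$.
- If $u\ge6\sigma$, then $\mathbb E_eB_i\ge0$. Since $u\le1$, some $s\in\mathcal S$ satisfies $6s\le u<12s$. When $m_is^2\ge1$, Hoeffding's inequality gives $\pi_{i,s}\ge1-e^{-8ks^2}\ge1/2$, so (T4) gives $\mathbb E_eZ_{i,s}\ge1/8$. By (7), $192\sum_i\mathbb E_eW_i\ge12\Lambda s\ge\Lambda u$.

In each case $\sum_i\mathbb E_eG_i\ge\Lambda u$.

**Step 2. Upper bound on the mean.** Put $\Delta_i=w_i^2(u^2+v/m_i)$. The definition of $w_i$ gives $\sum_i\Delta_i\le\Delta$. By (T3) and (T2),
$$\mathbb E_eB_i^2\le2\Delta_i,\qquad\mathbb E_eB_i-w_iu\le w_i|u|\sqrt{\mathbb E_eB_i^2}\le2\Delta_i.$$
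Moreover,
$$\sum_{i,s}\omega_{i,s}\frac{u^2}{s^2}=\sum_{s\in\mathcal S}\frac{\Lambda u^2}{2s}\le\frac{\Lambda u^2}\sigma.\tag{13}$$
Together with (12), these bounds prove the claim.

**Step 3. Second moment.** Let $\|\cdot\|$ be the $L^2$ norm under $\mathbb E_e$. When $m_is^2\ge1$, we have $\|Z_{i,s}\|=\sqrt{\pi_{i,s}}\;\mathbb E_eT_{3s}^2$. If $|u|\le s$, then (T3) and Hoeffding's inequality give
$$\mathbb E_eT_{3s}^2\le u^2/s^2+v,\qquad\pi_{i,s}\le e^{-18ks^2}\le e^{-2m_is^2}.$$
If $|u|>s$, we use $|Z_{i,s}|\le4$. Minkowski's inequality then yields $\|W_i\|\le4\alpha_i+v\beta_i$, where
$$\alpha_i=\sum_s\omega_{i,s}\min\{1,u^2/s^2\},\qquad\beta_i=\sum_s\omega_{i,s}e^{-m_is^2}.$$
Both are at most $1$ by (7). Hence (13) gives $\sum_i\alpha_i^2\le\Lambda u^2/\sigma$.

Each term of $\beta_i$ is at most $\kappa/s$, and it vanishes unless $s\ge\max\{\sigma,m_i^{-1/2}\}$. Summing the geometric series gives $\beta_i\le2\kappa\min\{1/\sigma,\sqrt{m_i}\}$. Since $\beta_i\le1$,
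$$\beta_i^2\le\min\{2\kappa/\sigma,\ 4\kappa^2m_i\}\le4\kappa w_i.$$
Therefore $\sum_i\|W_i\|^2\le32\Delta$. Finally, $G_i^2\le C(B_i^2+W_i^2)$. $\square$

Next we show that some feasible pair realizes the rate (6).

**Lemma 9** *Let $t\ge1$ and $r_t(a,b)\le x\le1$. There is a feasible pair with*
$$\sigma\ge\max\{x,a/x\},\qquad\kappa b\le2x,\qquad\Lambda\ge t/(6x).$$

**Proof:** Note that $x\ge1/n$ and $a/x\le n/4$. These bounds keep the choices below within the allowed ranges.

Suppose $b\le x$. Take $\kappa=1$, and let $\sigma$ be the least power of two that is at least $\max\{1,a/x\}$. Then $\mathcal S$ is empty, so the pair is feasible. Also
$$\Lambda=\frac n\sigma\ge\frac{nx}{2(x+a)}\ge\frac{\Psi(x,1)}{2x}\ge\frac t{2x}.$$

Suppose now that $b>x$. Let $\kappa$ be the least power of two that is at least $x/b$. Then $x\le\kappa\le1$ and $\kappa b\le2x$. The function $\Lambda(s)=\sum_i\min\{1/s,\kappa m_i\}$ is nonincreasing and satisfies $\Lambda(2s)\ge\Lambda(s)/2$. By (6), for all $s\in(0,1]$,
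$$\frac tx\le\sum_i\min\Big\{\frac1s,\ \frac xa,\ \frac{\kappa(e^{m_is^2}-1)}{s^2}\Big\},\tag{14}$$
where $x/0=\infty$.

Put $\sigma_0=\max\{x,a/x\}$ and take $s=x$ in (14). The $i$-th term is at most $2\min\{1/\sigma_0,\kappa m_i\}$. For $m_ix^2\le1$, this follows from $e^y-1\le2y$ on $[0,1]$. For $m_ix^2>1$, it follows from $\kappa m_i>1/x\ge1/\sigma_0$. Hence $\Lambda(\sigma_0)\ge t/(2x)$.

Let $\sigma$ be the least power of two such that $\sigma\ge\sigma_0$ and at least one of the conditions $\sigma\ge1$ and $\Lambda(\sigma)\le t/(3x)$ holds. By minimality, either $\sigma/2<\sigma_0$ or $\Lambda(\sigma/2)>t/(3x)$. In both cases
$$\Lambda(\sigma)\ge\Lambda(\sigma/2)/2\ge t/(6x).$$

It remains to check feasibility. If $s\in\mathcal S$, then $\sigma<1$, so $\Lambda(s)\le\Lambda(\sigma)\le t/(3x)$. The terms of (14) with $m_is^2<1$ sum to at most $2\Lambda(s)$. Each other term is at most $\bar\omega_{i,s}/s$. Thus $\sum_i\bar\omega_{i,s}/s\ge t/(3x)\ge\Lambda(\sigma)$. $\square$

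**Proof of the theorem.** Fix a cover element $g$, a center and a feasible pair. The $G_i$ are independent. For $|y|\le1/2$,
$$e^{-y-y^2}\le1-y,\qquad e^{y+y^2}\le1+y+4y^2.$$
Apply these with $y=G_i/A$, take expectations, and use Markov's inequality. With probability at least $1-2e^{-t}$,
$$\sum_i\mathbb EG_i-At\ \le\ \sum_i\Big(G_i+\frac{G_i^2}A\Big)\ \le\ \sum_i\Big(\mathbb EG_i+\frac{4\,\mathbb EG_i^2}A\Big)+At.$$

All the $e_i$ have law $Q_0$. Therefore $\sum_i\mathbb EG_i=\int\sum_i\mathbb E_eG_i\,Q_0(\mathrm de)$, and likewise for the squares. Lemma 8 now gives
$$R(g)\le U_{\mu,\sigma,\kappa}(g)\le R(g)+C\Big(\frac{V_{out}(g)+(R(g)-\mu)^2}\sigma+\kappa V_{in}(g)+\frac t\Lambda\Big).\tag{15}$$
There are at most $(n+1)(2\log_2n+1)(\log_2n+1)\le3n^3$ triples $(\mu,\sigma,\kappa)$. With probability at least $1-\delta$, (15) holds for all of them and all cover elements. On this event $R(g)\le U(g)$ throughout the cover.

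Now let $f\in\mathcal F$ and $g=\bar f$. Put $a=V_{out}(f)$, $b=V_{in}(f)$ and $x=\max\{r_t(a,b),\epsilon\}$. Then
$$|R(g)-R(f)|\le\epsilon,\qquad V_{out}(g)\le2a+2\epsilon^2,\qquad V_{in}(g)\le2b+2\epsilon^2.$$
Choose $\mu$ within $1/n\le x$ of $R(g)$. If $x\le1$, the pair from Lemma 9 makes the bracket in (15) at most $5x+6x+6x$. If $x>1$, the feasible pair $\sigma=\kappa=1$ makes it at most $1+t/n\le2x$. $\square$

# D Proof of Theorem 5

**Lemma 10** *For all $x,s\in(0,1]$, there is a pair $\Pi,\Pi'$ with gap at least $x/8$ such that $\Pi$ has $V_{out}\le a$ and $V_{in}\le b$, and*
$$\mathrm{KL}(\Pi_k\|\Pi'_k)\le\frac{2x^2}{D_k(x,s)}\qquad\text{for every }k\ge1.$$

**Proof:** If $b\le x+a$, then $D_k(x,s)\le2(x+a)$, and the noiseless pair in (11) suffices.

Suppose $b>x+a$. Let $h_0\in(0,1)$ solve $bh_0^2=xh_0+a$. Set
$$h=\max\{s,h_0\},\qquad\alpha=\frac a{4bh^2},\qquad\alpha'=\frac{a+xh}{4bh^2}\le\frac14.$$
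Under $\Pi$, the loss distribution is

- the point mass at $1/2$, with probability $1-b$;
- Bernoulli$(1/2)$, with probability $b(1-\alpha)$;
- Bernoulli$((1+h)/2)$, with probability $b\alpha$.

Define $\Pi'$ in the same way with $\alpha'$. The gap is $b(\alpha'-\alpha)h/2=x/8$. Under $\Pi$, we have $V_{out}\le b\alpha h^2/4\le a$ and $V_{in}\le b/4$.

Revealing which of the three laws was drawn can only increase the divergence. Hence
$$\mathrm{KL}(\Pi_k\|\Pi'_k)\le\frac{b(\alpha'-\alpha)^2}{\alpha'(1-\alpha')}\le\frac{x^2}{3(xh+a)}.$$
Let $M_0$ and $M_h$ be the $k$-fold products of the two Bernoulli laws. We have $\Pi'_k-\Pi_k=b(\alpha'-\alpha)(M_h-M_0)$ and $\Pi'_k\ge b(1-\alpha')M_0$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(\Pi_k\|\Pi'_k)\le\frac{b(\alpha'-\alpha)^2}{1-\alpha'}\big((1+h^2)^k-1\big)\le\frac{x^2(e^{kh^2}-1)}{12bh^2}.$$
The two estimates together give $\mathrm{KL}(\Pi_k\|\Pi'_k)\le x^2/D_k(x,h)$.

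It remains to show that $D_k(x,s)\le2D_k(x,h_0)$ when $s<h_0$. In that case $D_k(x,s)\le xh_0+a+b/k$. If $kh_0^2\ge1$, then $b/k\le bh_0^2=xh_0+a$. Otherwise $b/k\le2bh_0^2/(e^{kh_0^2}-1)$. Either bound proves the claim. $\square$

**Proof of the theorem.** Let $t_0=\log(N/\delta)$ and $x=\min\{1,r_{t_0}(a,b)\}/64$. Since $32x<r_{t_0}(a,b)$, some $s$ satisfies $\Psi(32x,s)<t_0$. Hence $\Psi(x,s)<t_0/32$.

Plant the pair from Lemma 10 as in Appendix B. Then $I\le2\Psi(x,s)\le t_0/16$, and the gap is at least $x/8$. $\square$

# E Proof of Theorem 6

Call the domains of size $\nu^5$ large and the others small.

**Part (i).** Put $x=4t\sqrt{\log(2n)}/n$ and $s_*=\sqrt{\log(2n)}/\nu$.

If $s\ge s_*$, each small domain has $D_{m_i}(x,s)\le xs+s^2/n\le2x$. There are at least $n/2$ of them, so $\Psi(x,s)\ge nx/4\ge t$.

If $s<s_*$, each large domain has $D_{m_i}(x,s)\le xs_*+\nu^{-5}\le2xs_*$. Thus $\Psi(x,s)\ge\nu^3x/(2s_*)=2t$.

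**Part (ii).** Let $J$ denote the objective, and let $\rho$ be the total $\boldsymbol p$-weight of the small domains. In every domain, let the loss $f^*$ be uniform on $\{1/4,3/4\}$. Then $R(f^*)=1/2$ and $V_{out}(f^*)=0$. We construct a worse model $g$ with $J(g)<J(f^*)$.

**Case 1: $\rho\ge1/40$.** Take $g=1-f^*+x$ with $x=\rho/(8\nu^3)$, so that $g$ has excess risk $x$. The two penalties are equal. Hence
$$J(g)-J(f^*)=x-2Y,\qquad Y=\hat R(f^*,\boldsymbol p)-1/2.$$
The variable $Y$ is a Rademacher sum with variance
$$\sum_i\frac{p_i^2}{16m_i}\ge\frac{\rho^2}{16\nu^6}=4x^2.$$
Since $\mathbb EY^4\le3(\mathbb EY^2)^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(Y\ge x)\ge3/32$. On this event $J(g)<J(f^*)$.

**Case 2: $\rho<1/40$.** Let a domain be *rare* with probability $\pi=1/(10\nu^3)$. Let $g$ equal $1$ on rare domains and $1/2-\pi/4$ on the others. Its excess risk is at least $\pi/4$.

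With probability at least $0.9$, no large domain is rare. By Markov's inequality, with probability at least $0.9$, the rare small domains have total weight at most $10\rho\pi$. On these two events,
$$\hat R(g,\boldsymbol p)\le\tfrac12-\tfrac\pi4+10\rho\pi<\tfrac12,\qquad\hat V_{out}(g,\boldsymbol p)\le10\rho\pi=\rho/\nu^3.$$

Write $X_i=\hat R(f^*|e_i)$. Then
$$\hat V_{out}(f^*,\boldsymbol p)\ge\sum_{i\text{ large},\ j\text{ small}}p_ip_j(X_i-X_j)^2.$$
For a small domain $j$, the variable $X_j$ lies on a lattice of spacing $1/(2\nu^2)$, and its atoms have mass at most $1/\nu$. For $\nu\ge40$, independence therefore gives
$$\mathbb P\Big(|X_i-X_j|\le\frac1{160\nu}\Big)\le\frac1{40}+\frac1\nu\le\frac1{20}.$$
By Markov's inequality, with probability at least $0.9$, such close pairs carry at most half of the total weight $\rho(1-\rho)$. On this event, for large $\nu$,
$$\hat V_{out}(f^*,\boldsymbol p)\ge\frac{\rho(1-\rho)}{2(160\nu)^2}\ge\frac\rho{\nu^3}.$$

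Finally, $\hat R(f^*,\boldsymbol p)\ge1/2$ with probability at least $1/2$, by symmetry. All four events hold together with probability at least $0.2$, and then $J(g)<J(f^*)$. $\square$
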